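# An Analysis of Reinforcement Comparison when Exploring Equal-Variance Gaussian Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the regret exponent of reinforcement comparison, a classical soft-max rule, on $K$-armed Gaussian bandits with common variance $\sigma^2$ and a unique best arm. Let $\alpha$ and $\beta$ be its constant step sizes, let $\delta$ be the smallest gap, and put $\rho=(2-\alpha)\delta/(\beta\sigma^2)$. For $\rho\le K-1$, the expected regret after $T$ pulls is $T^{1-\min\{\rho,(1+\rho)/K\}+o(1)}$. For $\rho>K-1$ it is logarithmic, and we find the exact constant. On unit-variance bandits, given the lower bound on the gap that Sledge and Príncipe's VoIMix requires, the rule has smaller asymptotic regret than VoIMix. Its worst-case constant approaches the best possible for that side information as $K\to\infty$ and $\alpha\to0$.

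## 1. Introduction

A gambler facing several slot machines must balance exploring them against exploiting the one that looks best. A common approach is to draw arms from a Gibbs distribution.

Sledge and Príncipe [1] derive such a rule, VoIMix, from the value of information. Given a number $d$ below the smallest gap, they obtain logarithmic regret by annealing the Gibbs distribution and mixing it with a uniform one. They also test a much older Gibbs rule with neither device, Sutton's reinforcement comparison [2,3]. They find that its regret stalls on Gaussian bandits, and they note that no regret bounds are known for it.

In this paper, we show that this older rule is itself an example of how far their guarantee can be improved. We work in the setting of their experiments: Gaussian rewards of common variance, a unique best arm, and constant step sizes. For every number of arms, every such instance, and all step sizes, we find the exact regret exponent. Large steps cause polynomial regret. Below an explicit threshold the regret is logarithmic. With $d$ used to set the step, the worst-case constant is within an explicit factor of a lower bound for all rules.

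All results are asymptotic in $T$ for a fixed instance. At the threshold itself, we prove only that the regret is $T^{o(1)}$.

Section 2 reviews earlier work, and section 3 states the rule and the results. Section 4 compares them with VoIMix and with the lower bound. Section 5 concludes, and appendix A contains the main proofs.

## 2. Literature Review

Gibbs rules with a uniform component were analyzed by Cesa-Bianchi and Fischer [4]. Cesa-Bianchi et al. [5] showed that monotone schedules are sub-optimal for soft-max selection on empirical means. Reinforcement comparison belongs to neither family. Kuleshov and Precup [6] also record that its regret had not been analyzed, and we know of no later analysis.

The closest results concern the stochastic gradient bandit, a different rule that updates every preference at every round. Mei et al. [7] analyzed it with small constant steps. Baudry et al. [8] found a sharp step-size threshold for two arms. For $K$ arms, they showed that the step must scale like $1/K$ to avoid polynomial regret, and that this order suffices when all gaps are equal. Lattimore [9] treats general gaps with a horizon-dependent step. These works anticipate the scale of our threshold, and a conserved sum of preferences is familiar from them. They do not give an exact threshold or exact exponents for general $K$.

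Our proofs use a reversibility property of reinforcement comparison that appears to be new. Each pull acts as a relaxed Gibbs-sampling step of the kind introduced by Adler [10]. We combine this with three known tools: sampling at exponential times [11], entropy dissipation [12], and path bounds for Dirichlet forms [13]. The lower bound for general rules in section 4 is the standard change of measure [14,15].

## 3. Methodology

### 3.1. Reinforcement Comparison

There are $K\ge2$ arms. Arm $i$ pays independent $\mathcal N(\mu_i,\sigma^2)$ rewards, where $\sigma>0$ and $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\delta_i=\mu_1-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$ in $T$ rounds. The regret is $R_T=\sum_i\delta_i\,\mathbb E N_i(T)$.

> **Algorithm 1: Reinforcement comparison** [3, section 2.8]
>
> **Input:** step sizes $\alpha\in(0,1]$ and $\beta>0$; arbitrary fixed initial preferences $p_1,\dots,p_K$ and baseline $b$.
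>
> In each round:
> 1. Pull arm $i$ with probability $\pi_i=e^{p_i}/\sum_je^{p_j}$ and receive $X$.
> 2. Set $p_i\leftarrow p_i+\beta(X-b)$.
> 3. Set $b\leftarrow b+\alpha(X-b)$.

The behavior of the rule is governed by
$$\omega=\frac{\beta\sigma^2}{2-\alpha},\qquad \rho=\frac{\delta_2}{\omega}.$$

### 3.2. Regret of Reinforcement Comparison

**Theorem 1.** In the setting of section 3.1,
$$\lim_{T\to\infty}\frac{\log R_T}{\log T}=\begin{cases}1-\rho,&\rho\le \frac1{K-1},\\[2pt] \dfrac{K-1-\rho}{K},&\frac1{K-1}\le\rho\le K-1,\\[4pt] 0,&\rho\ge K-1.\end{cases}$$

**Theorem 2.** In the same setting, let $\rho>K-1$. For each $i\ne1$, the ratio $N_i(T)/\log T$ converges to $1/(K\beta(\delta_i-\omega))$ almost surely and in mean. Hence
$$\lim_{T\to\infty}\frac{R_T}{\log T}=\frac1{K\beta}\sum_{i\ne1}\frac{\delta_i}{\delta_i-\omega}.$$

Informally, three effects produce these formulas.

> **Selection Bias.** The leading arm's preference moves with the baseline. Other arms therefore tend to be tried when the baseline is low, and the leader is undervalued by $\omega$.

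> **Early Abandonment.** The best arm's preference falls to $-\log y$ with probability about $y^{-(1+\rho)}$. The arm is then ignored for about $y^K$ rounds. This costs $T^{1-(1+\rho)/K}$.

> **Late Overthrow.** After a long period in the lead, the best arm can still exchange places with the second best. Reversibility gives this a probability of about $T^{-\rho}$, which costs $T^{1-\rho}$.

## 4. Methodological Comparisons

Our comparisons are analytical. Fix $d>0$, and let $\mathcal C_d$ be the class of instances from section 3.1, with the arms in any order, whose gaps all exceed $d$.

Any rule with regret $T^{o(1)}$ throughout $\mathcal C_d$ satisfies
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{i\neq1}\frac{2\sigma^2\delta_i}{(\delta_i+d)^2}.\tag{1}$$
To see this, raise $\mu_i$ to $\mu_1+d+\epsilon$, and write $\mathbb E'$ for the new instance. Data processing [15] gives
$$\mathbb EN_i(T)\,\frac{(\delta_i+d+\epsilon)^2}{2\sigma^2}\ge \mathrm{kl}\Big(\frac{\mathbb EN_1(T)}T,\frac{\mathbb E'N_1(T)}T\Big)\ge(1-o(1))\log T,$$
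where $\mathrm{kl}$ is the binary relative entropy. The supremum of the right side of (1) over $\mathcal C_d$ is $(K-1)\sigma^2/(2d)$.

**Corollary 3.** Let $K\ge3$ and $\beta=(2-\alpha)d/((K-1)\sigma^2)$. On every instance in $\mathcal C_d$,
$$\lim_{T\to\infty}\frac{R_T}{\log T}\le\frac{2}{2-\alpha}\Big(1+\frac1{K(K-2)}\Big)\frac{(K-1)\sigma^2}{2d}.$$
When every gap equals $(K+1)d/(K-1)$, the limit is exactly $2/(2-\alpha)$ times the right side of (1).

**Proof:** Here $\omega=d/(K-1)$, so $\rho>K-1$ and $\delta_i/(\delta_i-\omega)\le(K-1)/(K-2)$. Both claims follow by substitution in Theorem 2. ∎

For $K=2$, taking $\omega=d/2$ gives a limit of at most $2\sigma^2/((2-\alpha)d)$.

VoIMix eventually pulls each arm in round $t$ with probability at least $5/(td^2)$. Arm $i$ therefore contributes at least $5\delta_i/d^2>5/d$ to its constant. When $\sigma^2=1$, it contributes at most $2/d$ to that of reinforcement comparison, tuned as above. The older rule is thus asymptotically better on every instance in $\mathcal C_d$.

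The experiments in [1] use $\alpha=1/2$, $\sigma^2=1$ and means in $[0,1]$, so $\rho\le3/(2\beta)$. With thirty arms, the tested values $\beta=0.1$, $0.5$ and $0.9$ give a regret exponent of at least $7/15$ on every instance. This is consistent with the stalling reported there.

## 5. Conclusions

On equal-variance Gaussian bandits, the regret exponent of reinforcement comparison depends only on $K$ and $\rho$. Given a valid bound on the gap, it achieves logarithmic regret without annealing or uniform mixing. For many arms and small $\alpha$, its worst-case constant leaves little room for improvement.

The exact order at $\rho=K-1$ remains open. So does the case of other reward laws, for which our proof of reversibility fails.

## Appendix A

Constants $C,c>0$ may depend on the instance, the step sizes and fixed auxiliary parameters, but not on $T$. Put
$$\kappa=\frac\beta\alpha,\quad v=\frac{\alpha\sigma^2}{2-\alpha}=\frac\omega\kappa,\quad \lambda_i=e^{-\beta\mu_i+\beta^2\sigma^2/2},\quad u_i=e^{-p_i},\quad Z=\sum_i\frac1{u_i}.$$
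A pull of arm $i$ multiplies $u_i$ by $e^{-\beta(X-b)}$ and $e^{\kappa b}$ by the reciprocal. Hence
$$e^{\kappa b}\prod_iu_i\ \text{ is conserved.}\tag{2}$$
The pull moves $b$ by the autoregressive kernel $P_i:b\mapsto(1-\alpha)b+\alpha X$. This kernel has the unique invariant law $\mathcal N(\mu_i,v)$ and is reversible. Its eigenvalues are $1$ and $(1-\alpha)^n$, $n\ge1$.

We attach a continuous *clock*, in which arm $i$ is pulled at rate $1/u_i$. This does not change the law of the sequence of pulls. With primes denoting values after a pull, the generator is $Lf=\sum_iu_i^{-1}\mathbb E_i[f'-f]$. Direct calculation gives
$$Lu_i=\lambda_ie^{\beta b}-1.\tag{3}$$
Since $|b'|\le(1-\alpha)|b|+\alpha|X|$ and $Z/Z'\le e^{\beta|X-b|}$, we also have, for $q>\kappa$,
$$L\big(e^{q|b|}/Z\big)\le C_q-\tfrac12e^{q|b|},\qquad \mathbb E e^{q|b'|}\le\tfrac12e^{q|b|}+C_q.\tag{4}$$

The first two propositions allow any number of arms, including one, and allow tied means. We begin by relating clock time to the number of rounds.

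**Proposition A.1.** Let $J(y)$ be the number of pulls by clock time $y$, and let $U_i$ be the maximum of $u_i$ up to that time. For each integer $k\ge1$ and all large $q$, there is a $C$ such that, from any state and for any $y\ge e^{q|b|}/Z$,
$$\|U_i\|_k\le C(u_i+y),\qquad \|J(y)\|_k\le Ce^{\kappa|b|}\prod_i(1+y/u_i).$$
In particular, the process does not explode.

**Proof:** Stop after $n$ pulls, so that all moments are finite, and let $n\to\infty$ at the end. Put $I_a=\int_0^ye^{a|b_s|}ds$, stopped likewise. By (4), $\mathbb EI_q\le Cy$. Jensen's inequality then gives $\|I_a\|_k\le Cy$ whenever $ak\le q$.

Summing the upward jumps of $u_i^k$ gives $\mathbb EU_i^k\le u_i^k+C\,\mathbb E[U_i^{k-1}I_{k\beta}]$. Hölder's inequality yields the first bound.

The same argument for $J^k$ gives $\|J\|_k\le C(1+\|\int Z\,ds\|_k)$. By (2),
$$\int Z\,ds\le e^{\kappa|b|}I_\kappa\sum_j\prod_{i\ne j}U_i\Big/\prod_iu_i.$$
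Hölder's inequality, with moments of order $kK$, completes the proof. ∎

An *alarm of mean $y$* is an independent exponential clock time with that mean. Let $\nu$ be the law of the state at the alarm. The *leader* $\ell$ is the arm with the smallest $u_i$, with ties broken by index. The next result identifies the selection bias.

**Proposition A.2.** Fix $q\ge4\kappa$.

(a) If initially $e^{q|b|}u_\ell\le y$, then $\nu(e^{q|b|})\le C$.

(b) Take a sequence of initial states and alarms with $e^{q|b|}u_\ell/y\to0$. In every limit law of $(\ell,b)$ under $\nu$, the law of $b$ given $\ell$ is $\mathcal N(\mu_\ell-\omega,v)$.

(c) Suppose also that initially $u_j/y\to0$ for an arm $j$ of largest mean. Then $\nu(\mu_\ell=\mu_j)\to1$, and $y/u_i$ is tight under $\nu$ whenever $\mu_i<\mu_j$.

**Proof:** Rescale the $u_i$ and the clock so that $y=1$. For $f\ge0$, Dynkin's formula up to the alarm gives
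$$\nu(Lf)\ge-f(\text{initial state}).\tag{5}$$
For $f=e^{q|b|}/Z$, localization and (4) prove (a). Dominated convergence then justifies (5) whenever $|Lf|\le Ce^{q|b|}$.

*Step 1: $u_\ell\to0$ in $\nu$-probability.* An arm with initial value $u_i>M$ is pulled before the alarm with probability at most $1/M$. If no such arm is pulled, (2) holds for the set $B$ of remaining arms. At the alarm, $u_\ell^{|B|}\le o(1)\,e^{\kappa|b|}M^{|B|-1}$. Now use (a) and let $M\to\infty$.

*Step 2: the leader has no close rival.* Take distinct arms with $\mu_i\le\mu_j$. Put $D=u_i-u_j$ and $w=\max(u_i,u_j)$. Convexity and (3) give
$$LD_+\ge\mathbf 1\{D>0\}(\lambda_i-\lambda_j)e^{\beta b}\ge0.\tag{6}$$
Moreover, $LD_+$ is a continuous function of $(u_i/u_j,b)$. It is strictly positive, because a pull can leave $D$ with either sign.

For small $\epsilon$, define
$$\phi(z)=\min\Big\{1,\frac{\log_+(\epsilon/z)}{\log(1/\epsilon)}\Big\},\qquad f=\int_0^{D_+}\phi(z)\,dz\in[0,\epsilon].$$
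A pull of $n\in\{i,j\}$ moves $D$ across an interval $H$ of length $u_n|Y|$, where $Y=e^{-\beta(X-b)}-1$. We claim that
$$\int_{H\cap(0,\infty)}|\log(z/w)|\,dz\le2u_n(1+|Y|)^3.$$
If $u_n(1+|Y|)\le w/2$, then $w/2\le|z|\le3w/2$ on $H$, and the claim follows. Otherwise, integrate over all of $(0,w(1+|Y|))$. This gives at most $w(1+|Y|)^2$, which again suffices.

Since $|\phi(z)-\phi(w)|\le|\log(z/w)|/\log(1/\epsilon)$, we obtain
$$|Lf-\phi(w)LD_+|\le Ce^{3\beta|b|}/\log(1/\epsilon).$$
Applying (5) to $\epsilon-f$ gives
$$\nu\big(\mathbf 1\{w\le\epsilon^2\}LD_+\big)\le\epsilon+C/\log(1/\epsilon).\tag{7}$$
On compact sets of $(\log(u_i/u_j),b)$, the function $LD_+$ is bounded away from zero. Step 1 and (7) therefore show that $\min_{i\ne\ell}u_i/u_\ell\to\infty$ in $\nu$-probability.

*Step 3: proof of (b).* Take $f=u_\ell e^{\kappa b}\psi(\ell,b)$, with $\psi$ continuous and $0\le\psi\le1$. A pull of the leader preserves $u_\ell e^{\kappa b}$ unless the lead changes, in which case this quantity decreases. Any other arm $i$ contributes at most $Ce^{\kappa|b|}u_\ell/u_i$ to $|Lf|$. Thus $|Lf|\le Ce^{\kappa|b|}$, and step 2 shows that
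$$Lf-e^{\kappa b}(P_\ell\psi-\psi)\to0$$
in probability.

Apply (5) with $\psi$ and with $1-\psi$. By uniform integrability, every limit law $\nu^*$ satisfies $\nu^*(e^{\kappa b}(P_\ell\psi-\psi))=0$. So $e^{\kappa b}\nu^*(\ell,db)$ is a multiple of $\mathcal N(\mu_\ell,v)$. Removing the factor $e^{\kappa b}$ shifts the mean by $-\kappa v=-\omega$.

*Step 4: proof of (c).* Let $f$ be the minimum of $u_i$ over the arms of largest mean. By (3), $Lf\le\lambda_je^{\beta b}-1$, so (5) gives $\nu^*(\lambda_je^{\beta b})\ge1$. By (b), $\nu^*(e^{\beta b}\mid\ell)=1/\lambda_\ell$. Since $\lambda_j$ is minimal, $\lambda_\ell=\lambda_j$ almost surely under $\nu^*$. The tightness claim follows from (6) and (7), applied to $i$ and each arm of largest mean. ∎

The next pull of an arm $a$ is an alarm of mean $u_a$ for the system formed by the other arms. We have $\beta^2(\sigma^2+v)=2\beta\omega$. In the limit of (b), given the leader $\ell$ of that system, the pull therefore changes $\log u_a$ by
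$$\mathcal N\big(\beta(\mu_\ell-\mu_a-\omega),\,2\beta\omega\big).\tag{8}$$
By (a), exponential moments of any fixed order converge as well, provided $q$ is large.

We now bound the periods in which the best arm is neglected. Write $m=\min_{i\ne1}u_i$, and call a state *low* if $e^{q|b|}m\le\eta u_1$. An *excursion* starts in a low state and ends at the first pull of arm 1 that leaves a state that is not low.

**Proposition A.3.** For $1<\theta<1+\rho$, one can choose $q$ and $\eta\le1$ so that the number of rounds $\Lambda$ in an excursion satisfies, for all $T\le\infty$,
$$\mathbb E\min(T,\Lambda)\le C\sup_{z\ge1}z^{-\theta}\min\Big\{T,\ e^{\kappa|b|}\prod_i(1+zu_1/u_i)\Big\}.$$
The right side is evaluated at the start of the excursion.

**Proof:** Choose $\theta'\in(\theta,1+\rho)$ and $k$ with $\theta'(1-1/k)>\theta$, and take $q$ large. For $a=1$, the exponential moment of order $\theta'$ of (8) is at most $e^{\beta\omega\theta'(\theta'-1-\rho)}<1$. So, for small $\eta$ and from any low state, the next pull of arm 1 multiplies $u_1^{\theta'}$ by a factor of mean at most $c_0<1$.

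Each wait for arm 1 is $u_1$ times an independent unit exponential. By Minkowski's inequality, the clock duration $S$ of the excursion satisfies $\|S\|_{\theta'}\le Cu_1$. Splitting $S$ dyadically and using Hölder's inequality,
$$\mathbb E\min(T,\Lambda)\le C\sum_{n\ge0}2^{-n\theta'(1-1/k)}\,\|\min(T,J(2^nu_1))\|_k.$$
Now apply proposition A.1. ∎

From here on, shift all preferences so that the constant in (2) equals one. The state is then $p\in\mathbb R^K$, with $b=\sum_ip_i/\kappa$. Define
$$G(p)=\exp\Big(-\frac{(b+\omega)^2}{2v}+\frac1\omega\sum_i\mu_ip_i\Big).$$

**Proposition A.4.** The clock process is reversible with respect to $G\,dp$. The one-round kernel $P$ is self-adjoint on $L^2(ZG\,dp)$, and $0\le P\le I$.

**Proof:** On a line in direction $i$, we have $p_i=\kappa b+\text{constant}$. Since $\kappa=\omega/v$, the restriction of $e^{p_i}G$ to this line is a multiple of the $\mathcal N(\mu_i,v)$ density in $b$. Hence $P_i$ is a positive self-adjoint contraction on $L^2(e^{p_i}G\,dp)$. Summing over $i$ proves both claims. ∎

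To use reversibility, we need two preparations. Below, $\lesssim$ and $\gtrsim$ hide factors $T^{o(1)}$ that are uniform over the states considered.

*Confinement.* Let $\mathcal B_A=\{\max_i|p_i|\le A\log T,\ |b|\le A\sqrt{\log T}\}$. Start in $\mathcal B_A$. With probability $1-O(T^{-2})$, the first $T$ rewards are $O(\sqrt{\log T})$ and the state stays in $\mathcal B_{A'}$, for some fixed $A'$.

Indeed, the reward bound controls $b$, so (2) gives $\min_iu_i\le T$. An arm with $u_i\ge T^4$ is then pulled with probability at most $T^{-3}$ per round. This bounds the $u_i$ from above, and (2) bounds them from below.

*Spreading.* Replace the initial point by a uniform point in a cube of side $1/T$ around it. Along the same arms and rewards, the difference between the baselines decays geometrically, so the preferences differ by $O(1/T)$. The likelihood of any $T$-round history therefore changes by a bounded factor. We call this a *spread* start.

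**Proposition A.5.** Take a spread start in $\mathcal B_A$. Let $Q$ be a unit lattice cube meeting $\mathcal B_{A'}$, and evaluate the $u_i$ at its center. Choose $y\le T^C$ and an arm $j$ such that $\mu_i\le\mu_j$ whenever $u_i<y$. Put
$$V(z)=\prod_{i\ne j}\max(1,z/u_i),\qquad W(z)=\prod_{i\ne j}\max(1,z/u_i)^{(\mu_j-\mu_i)/\omega}.$$
Then
$$\Theta(Q):=\mathbb E\sum_{t<T}\frac{\mathbf 1\{p(t)\in Q\}}{Z(t)}\lesssim\sup_{0<z\le y}\frac{\max(z,u_j)}{W(z)}+\frac{Tu_j}{V(y)W(y)}.\tag{9}$$
Consequently, from any start in $\mathcal B_A$,
$$\mathbb E\sum_{t<T}\mathbf 1\{p(t)\in\mathcal B_{A'}\}/Z(t)\lesssim T^{1/K}.\tag{10}$$

**Proof:** Let $g_t$ be the density of $p(t)$ with respect to $ZG\,dp$, so that $g_{t+1}=Pg_t$. Put $H_t=\int g_t\log g_t\,ZG\,dp$ and $\mathcal E(f)=\langle f,(I-P)f\rangle$.

On any probability space, $\mathrm{Ent}(f^2)\ge\mathrm{Var}(f)$ for $f\ge0$. Indeed, when $\mathbb Ef^2=1$, Jensen's inequality gives $\mathbb Ef^2\log f^2\ge-2\log\mathbb Ef\ge1-(\mathbb Ef)^2$. Apply this under each law $P(p,\cdot)$ and integrate:
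$$H_t-H_{t+1}\ge\|\sqrt{g_t}\|^2-\|P\sqrt{g_t}\|^2\ge\mathcal E(\sqrt{g_t}).$$

The spread start has $H_0\le C\log T$. Since $e^{-C|p|}ZG$ is integrable for large $C$, Jensen's inequality gives $H_T\ge-C-C\,\mathbb E|p(T)|$. Confinement and the crude bound $\|p(T)\|_2\le CT\sqrt{\log T}$ give $\mathbb E|p(T)|\le C\log T$. By the triangle inequality in $\ell^2$, the function $f=(\sum_{t<T}g_t)^{1/2}$ therefore satisfies
$$\mathcal E(f)\le\sum_{t<T}\mathcal E(\sqrt{g_t})\le C\log T,\qquad\int f^2ZG\,dp=T.$$

Put $a(Q)=(\int_Qf^2dp)^{1/2}$. The kernel $P_i$ has spectral gap $\alpha$. Its Dirichlet form thus dominates $\alpha$ times that of independent resampling along a line in direction $i$. Suppose that $Q'$ and $Q''$ differ only in coordinate $i$, and that $|b|\le C$ on $Q''$. The resampling density is bounded below on $Q''$, so
$$\big(a(Q')-a(Q'')\big)^2\le\frac{C\log T}{\inf_{Q'}(G/u_i)}.\tag{11}$$

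We build a path of cubes from $Q$. First move coordinate $j$, in one step, so that $|b|\le C$. This changes $u_j$, and can reduce $G$, by at most a factor $T^{o(1)}$. Then repeat the following while some $i\ne j$ has $u_i<y$: choose the smallest such $u_i$, lower $p_i$ by one, and raise $p_j$ by one.

The path has $O(\log T)$ steps. When the smallest such $u_i$ equals $z$, the denominators in (11) are $\gtrsim G(Q)W(z)/\max(z,u_j)$. In the last cube $Q^*$, we have $ZG\gtrsim G(Q)W(y)V(y)/u_j$ and $a(Q^*)^2\inf_{Q^*}ZG\le T$. Summing the square roots of (11) along the path, and using $\Theta(Q)\lesssim G(Q)a(Q)^2$, proves (9).

For (10), take $y=T^{1/K}$, and let $j$ have the largest mean among the arms with $u_j<y$. Such an arm exists by (2). Then $W\ge1$, and (2) gives $u_j/V(y)\lesssim y^{1-K}$. Thus $\Theta(Q)\lesssim y$. Sum over the $O(\log^KT)$ cubes and undo the spreading. ∎

The next two propositions prove Theorem 1. The lower bound for $\rho\ge K-1$ is trivial.

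**Proposition A.6.** We have $\limsup\log R_T/\log T\le(1-\min\{\rho,(1+\rho)/K\})_+$.

**Proof:** We may spread the start. Failure of confinement contributes $o(1)$ to the regret. Fix $0<r<\rho$ and use proposition A.3 with $\theta=1+r$. Start an excursion whenever the state is low and none is in progress.

Under confinement, states outside excursions satisfy $u_1\lesssim m$. So do starting states of excursions, since each is the initial state or follows a state that is not low. Fix a cube $Q$ with $u_1\lesssim m$.

A sub-optimal pull has probability at most $K/(mZ)$, and a low state has $K/(mZ)\ge1$. The expected number of sub-optimal pulls from $Q$, plus excursions starting in $Q$, is therefore $\lesssim\Theta(Q)/m$.

Take $j=1$ in (9), write $\bar V(z)=V(mz)$, and define $z_*$ by $z_*\bar V(z_*)=T$. With $y=mz_*$ and $W\ge V^r$, we get
$$\Theta(Q)/m\lesssim\max_{1\le z\le z_*}z\bar V(z)^{-r}.$$
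By proposition A.3, an excursion from $Q$ has expected truncated length
$$\lesssim\max_{1\le z'\le z_*}(z')^{-r}\bar V(z').$$

Note that $\bar V(1)=1$ and that $\bar V(z)/z$ is non-decreasing for $z\ge1$. If $r\ge1$, the first maximum is attained at $z=1$. If $r<1$, the second is attained at $z'=z_*$. In both cases we may assume $z\le z'$.

Put $n=z\bar V(z)$ and $n'=z'\bar V(z')\le T$. Then $n'\le n(z'/z)^K$, and the product of the two maxima is
$$n'\,n^{-r}(z'/z)^{-(1+r)}\le(n')^{1-\min\{r,(1+r)/K\}}.$$
Sum over the cubes and let $r\uparrow\rho$. ∎

**Proposition A.7.** (a) If $\rho<1$, then $R_T\ge T^{1-\rho-o(1)}$. (b) If $\rho<K-1$, then $R_T\ge T^{1-(1+\rho)/K-o(1)}$.

**Proof:** Fix a small $\epsilon>0$.

(a) Put $y=T^{(1-\epsilon)/K}$. Let $\nu_x$ be the law at an alarm of mean $y$, starting from $x$. Define
$$E_1=\{|b|\le M,\ |\log(u_i/y)|\le M\text{ for }i\ge2\},$$
$$E_2=\{|b|\le1,\ |\log(u_1\log y/y)|\le1,\ |\log(u_i/y)|\le1\text{ for }i\ge3\}.$$
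By propositions A.1 and A.2(a,c), we can fix $M$ so that $\nu_x(E_1)\ge1/2$ for all large $y$. This holds for the initial state and for every $x\in E_2$.

On $E_n$, for $n=1,2$, we have $\log G=(K\mu_n-\sum_i\mu_i)\omega^{-1}\log y+O(\log\log y)$. Reversibility gives $\int_{E_1}\nu_x(E_2)G\,dx=\int_{E_2}\nu_x(E_1)G\,dx$. Hence
$$\int_{E_1}\nu_x(E_2)\,dx\gtrsim y^{-K\rho}.\tag{12}$$

Run the process to a first alarm, which finds it in $E_1$ with probability at least $1/2$. Now require the next $K-1$ sub-optimal pulls to be of arms $2,\dots,K$, in order, each leaving $|\log(u_i/y)|\le M$.

Each of these pulls is an alarm, with mean of order $y$, for the system consisting of arm 1. Its label is independent of that system and is the required one with probability at least $c$. By proposition A.2(a), the baseline is then bounded with probability at least $1/2$. So the new value of $\log(u_i/y)$ has density at least $c$ on $[-M,M]$.

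One further pull of arm 1 does the same for $b$. The resulting state therefore has density at least $c$ on $E_1$. By (12), a second alarm finds the process in $E_2$ with probability $\gtrsim y^{-K\rho}$.

Outside an event of probability $O(T^{-2})$, these steps take clock time at most $y\log^2y$. By proposition A.1 with large $k$, they then take at most $T/2$ rounds, outside another such event.

Starting from $E_2$, and while only arm 2 is pulled, (2) gives $1-\pi_2\le Ce^{\kappa|b|}y^{-K}\log^2y$. By (4), the next $y^K/\log^3y$ pulls are all of arm 2 with probability $1-o(1)$. Thus $R_T\gtrsim y^{K(1-\rho)}$. Let $\epsilon\to0$.

(b) Put $g=\beta\omega(1+\rho)$. A sum of $n$ independent $\mathcal N(-g,2\beta\omega)$ variables exceeds $ng$ with probability $e^{-(1+\rho+o(1))ng}$. Fix $n$ so that this probability is at least $3\zeta$, where $\zeta=e^{-(1+\rho+\epsilon)ng}$.

Call a state *favorable* if $|b|\le M$ and $m$ is attained by an arm of mean $\mu_2$. Consider favorable states with $u_1\to\infty$, so that $m\to0$ by (2). Apply proposition A.2 to arms $2,\dots,K$. After the next pull of arm 1, $b$ is tight and $u_1\to\infty$ in probability. With probability tending to one, $m$ is again attained by an arm of mean $\mu_2$.

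We may therefore apply the proposition $n$ times in succession. By (8), the next $n$ increments of $\log u_1$ converge to independent $\mathcal N(-g,2\beta\omega)$ variables. The final baseline has a limit law that does not depend on $M$.

Choose $M$ so that this law gives mass less than $\zeta$ to $\{|b|\ge M\}$. Then there is a $y_0$ with the following property. From any favorable state with $u_1\ge y_0$, with probability at least $\zeta$, the next $n$ pulls of arm 1 raise $\log u_1$ by at least $ng$ and end in a favorable state.

Such a starting state is reached with positive probability, through a very low reward from arm 1 followed by a high reward from arm 2. Now put $y=T^{1/K+\epsilon}$ and iterate. With probability at least $cy^{-(1+\rho+\epsilon)}$, the value $u_1$ reaches $y$ within the first $O(\log T)$ pulls of arm 1.

If this happens before round $T$, the state is then in some $\mathcal B_A$, outside an event of probability $O(T^{-2})$. By (10) and confinement, the conditional probability of pulling arm 1 in the next $T$ rounds is at most $T^{1/K+o(1)}/y+o(1)=o(1)$.

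Hence, with probability at least $cy^{-(1+\rho+\epsilon)}$, arm 1 is pulled only $O(\log T)$ times in the first $T$ rounds. This gives $R_T\ge cTy^{-(1+\rho+\epsilon)}$. Let $\epsilon\to0$. ∎

It remains to treat the logarithmic regime. We first show that the best arm recovers its lead quickly.

**Proposition A.8.** Let $\rho>K-1$. There is a $q_1$ such that, for every $\eta_0>0$ and from any state, the expected number of rounds needed to reach
$$\mathcal S=\{|b|\le1,\ u_1/m\le\eta_0\}$$
is at most $C(\eta_0)\,e^{q_1|b|}(1+u_1/m)^K$.

**Proof:** Proposition A.3 with $\theta=K$ gives $\mathbb E\Lambda\le Ce^{\kappa|b|}(1+u_1/m)^K$.

From a state that is not low, define a *move* to be one round, followed by an excursion if the new state is low. Its length $\tau$ satisfies $\mathbb E\tau\le Ce^{q_2|b|}$ for some $q_2>\kappa$. Take $q_1>q_2$ and $\Phi=e^{q_1|b|}$. By (4),
$$\mathbb E[\Phi(\text{end})+\tau]\le\tfrac12\Phi+C\,\mathbb E\tau\le\Phi$$
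whenever $|b|$ exceeds some constant $M$.

Let $\mathcal D$ be the set of states that are not low and have $|b|\le M$. From a state that is not low, the expected time to reach $\mathcal D$ is therefore at most $\Phi$. Allowing for an initial excursion and using (4) again, the expected time from any state is at most $Ce^{q_1|b|}(1+u_1/m)^K$.

On $\mathcal D$ the ratio $u_1/m$ is bounded, and $\mathcal S$ is reached within two rounds with probability at least $c(\eta_0)$. If $u_1/m$ is very small, it suffices to pull arm 1 with a reward that brings $b$ into $[-1,1]$. Otherwise, first pull the arm attaining $m$ with a very low reward.

After two rounds, $e^{|b|}$ and $u_1/m$ have bounded moments of every order. The return to $\mathcal D$ after a failed attempt thus contributes a bounded expected time. Repeating the attempt proves the claim. ∎

**Proof of Theorem 2:** Fix $0<\gamma\le1/4$ with $2\gamma<\rho-1$. Take $q$ large compared with $q_1$, and put
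$$h=u_1e^{\kappa b},\qquad F=\sum_{i\ne1}(h/u_i)^\gamma,\qquad\chi=e^{q|b|}u_1/m.$$
Pulls of arm 1 change neither $h$ nor $F$.

*Step 1: contraction.* The next sub-optimal pull is an alarm, of mean at least $m/K$, for the system consisting of arm 1. Its label $i$ is independent of that system. By (8), as $\chi\to0$, the increment $\xi$ of $p_i$ converges to $\mathcal N(-\beta(\delta_i-\omega),2\beta\omega)$.

The pull multiplies each term of $F$ by $e^{\gamma\xi}$ or by $e^{2\gamma\xi}$. Both factors have limiting mean below one. So there are $\eta_1\le1/K$ and $c_1<1$ such that $\mathbb EF'\le c_1F$ whenever $\chi\le\eta_1$.

A *run* starts in $\mathcal S$ and ends at the first sub-optimal pull that leaves $\chi>\eta_1$. We take $\eta_0\le e^{-q}\eta_1$. Let $F_n$ and $\chi_n$ be the values after the $n$th sub-optimal pull of a run, set to zero if the run ended earlier. Since $\chi^\gamma\le e^{\gamma(q+\kappa)|b|}F$, proposition A.2(a) gives
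$$\mathbb EF_n+\mathbb E\chi_n^\gamma\le Cc_1^n\eta_0^\gamma.\tag{13}$$
So a run ends at its $n$th sub-optimal pull with probability at most $Cc_1^n(\eta_0/\eta_1)^\gamma$. Choose $\eta_0$ so small that a run never ends with probability at least $1/2$.

*Step 2: failed runs have bounded cost.* Just before the pull that ends a run, $h/m\le1$. Just after it, $u_1/m\le e^{\kappa|b'|+2|\xi|}$. By proposition A.8, the expected time to return to $\mathcal S$ is at most $Ce^{q_3(|b|+|X|)}$, where $q_3$ does not depend on $q$.

Take $q\ge2q_3$. By the Cauchy–Schwarz inequality and proposition A.2(a), an ending at the $n$th pull contributes at most $Cc_1^{n/2}$ to the expected return time.

Start a new run at each return to $\mathcal S$. Almost surely some run never ends, and the number of sub-optimal pulls before that final run has finite mean.

*Step 3: the almost-sure limit.* By (13), $\chi_n\to0$ in the final run. Within runs, the increments $\xi$ have bounded conditional variances. Every arm is pulled infinitely often, because the clock process does not explode. The strong law for martingales therefore gives
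$$\log u_i/N_i\to\beta(\delta_i-\omega)>0.$$

The $n$th wait for arm $i$ is $u_i$ times a unit exponential, whose logarithm is almost surely $o(n)$. Hence $u_i=s^{1+o(1)}$ at clock time $s$, for each $i\ne1$. By (2),
$$Z=e^{\kappa b}s^{K-1+o(1)}+s^{-1+o(1)}.$$

Let $s_T$ be the clock time of round $T$. Almost surely, $T\sim\int_0^{s_T}Z\,ds$ and $\max_{t\le T}|b(t)|=O(\sqrt{\log T})$. It follows that $s_T=T^{1/K+o(1)}$. Thus $\log u_i\sim(\log T)/K$, which gives the stated limit.

*Step 4: convergence in mean.* We have $1-\pi_1\le\min(1,e^{\kappa|b|}F^{1/\gamma})\le e^{\kappa\gamma|b|/2}F^{1/2}$. The $j$th run exists with probability at most $2^{1-j}$. Sum over the rounds, and use the Cauchy–Schwarz inequality with (4) and (13). The probability that the $j$th run has more than $n$ sub-optimal pulls by round $T$ is then at most $CTc_1^{n/2}2^{-j/2}$.

Summing over $j$ shows that the final run's count, divided by $\log T$, is uniformly integrable. By step 2, so is $N_i(T)/\log T$. ∎

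## References

1. Sledge, I.J.; Príncipe, J.C. An analysis of the value of information when exploring stochastic, discrete multi-armed bandits. *Entropy* **2018**, *20*, 155.
2. Sutton, R.S. *Temporal Credit Assignment in Reinforcement Learning*. Ph.D. thesis, University of Massachusetts Amherst, 1984.
3. Sutton, R.S.; Barto, A.G. *Reinforcement Learning: An Introduction*; MIT Press, 1998.
4. Cesa-Bianchi, N.; Fischer, P. Finite-time regret bounds for the multiarmed bandit problem. ICML, 1998.
5. Cesa-Bianchi, N.; Gentile, C.; Lugosi, G.; Neu, G. Boltzmann exploration done right. NIPS, 2017.
6. Kuleshov, V.; Precup, D. Algorithms for multi-armed bandit problems. arXiv:1402.6028, 2014.
7. Mei, J.; et al. Stochastic gradient succeeds for bandits. ICML, 2023.
8. Baudry, D.; et al. Does stochastic gradient really succeed for bandits? NeurIPS, 2025.
9. Lattimore, T. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.
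10. Adler, S.L. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D* **1981**, *23*, 2901–2904.
11. Wolff, R.W. Poisson arrivals see time averages. *Operations Research* **1982**, *30*, 223–231.
12. Miclo, L. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 1997.
13. Diaconis, P.; Stroock, D. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability* **1991**, *1*, 36–61.
14. Lai, T.L.; Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* **1985**, *6*, 4–22.
15. Garivier, A.; Ménard, P.; Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research* **2019**, *44*, 377–399.
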